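# Discrimination-free Pricing under Arbitrary Privacy Mechanisms: Minimax Rates and Multiscale Loss Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrimination-free insurance price is assembled from group-specific predictors, which often have to be trained on a privatized version of the sensitive attribute. The existing guarantee covers a discrete attribute under randomized response and has no matching lower bound. We determine the minimax excess risk of each group under every privacy mechanism, at every sample size, for discrete and continuous attributes alike. The mechanism enters through one function, its modulus. The characterization is exact up to absolute constants for VC classes, and up to a squared logarithm for every bounded real-valued class under absolute loss. The general upper bound uses an estimator that corrects the loss differently at each scale of the hypothesis class. Minimizing a single corrected loss can be polynomially worse, even under binary randomized response. We also bound the error of the price itself and treat mechanisms that are entirely unknown.

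## 1 Introduction

Insurers are asked to remove the influence of sensitive attributes from their premiums, and they are also restricted from collecting those attributes. The two demands conflict. The discrimination-free price of Lindholm et al. (2022) averages the best-estimated prices of all groups, so computing it requires a model for each group.

Zhang et al. (2025) address this conflict with a trusted third party (TTP) that holds a privatized copy $S$ of the sensitive attribute $D$. Suppose that there are $K$ groups, that the loss lies in $[0,1]$, and that randomized response reports the truth with probability $\pi$. Their main theorem (Theorem 4.3) bounds the error of a corrected empirical risk, over a class of VC dimension $v$, by a term of order

$$
\frac{\pi+K-2}{K\pi-1}\cdot\frac{K}{\mathbb P(S=k^*)}\sqrt{\frac vn}, \tag{1}
$$

where $k^*$ is the group with the largest deviation. They name continuous attributes and other privacy mechanisms as open directions. An unbiased corrected loss need not exist in either case.

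We consider two scenarios:

1. Known mechanism: the TTP knows the law of $(D,S)$, which is otherwise arbitrary.
2. Unknown mechanism: the TTP has a separate sample of pairs $(D,S)$, with no link to rating factors or claims.

Our bounds are stated in terms of a modulus $\omega$ (Definition 4.1), which measures how large a group effect the mechanism can conceal. The contributions are as follows.

1. For VC classes, the minimax excess risk of a group is $\omega(\sqrt{v/n})$ up to absolute constants (Theorem 4.3).
2. For an arbitrary bounded class under absolute loss, with fat-shattering dimension $\mathrm{fat}_\gamma$ and entropy $H(\gamma)$, our main result (Theorem 4.4) places the minimax excess risk between
$$
\frac1{16}\sup_\gamma\ \gamma\,\omega\Big(\sqrt{\mathrm{fat}_\gamma/n}\Big)\qquad\text{and}\qquad C\int_0^1\omega\Big(\sqrt{H(\gamma)/n}\Big)\,d\gamma .
$$
The left expression is always correct up to a factor $C\ln^2(en)$. The estimator behind the right expression can beat every single-weight loss correction by a power of $n$ (Proposition 5.1).
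3. We obtain nearly matching bounds for best-estimated prices (Theorem 4.5), a guarantee for unknown mechanisms (Theorem 4.6), and exact rates for a continuous attribute under Laplace noise (Proposition 5.2).

## 2 Background and Related Work

### 2.1 Learning from Corrupted Data

Unbiased loss correction was developed by Natarajan et al. (2013). Van Rooyen & Williamson (2015) extended it to finite channels with a left inverse. Their upper bound depends on the supremum norm of the corrected loss, their lower bound depends on the Dobrushin coefficient, and they point out a gap between the two. Loustau (2012) analyzed risk minimization with a regularized deconvolution loss. Chua et al. (2026) obtained tight rates for convex optimization with locally private labels when the learner designs the mechanism. Here the mechanism is given, and the bounds match for each mechanism separately.

Two established ideas underlie our work. The first is that a modulus of continuity governs the estimation of one linear functional (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009; Polyanskiy & Wu, 2019). Lemma 4.2 is an instance of the duality in the last two papers. The second is to build Dudley's chaining into the estimator, as Gaillard & Gerchinovitz (2015) and Bartl & Mendelson (2025) do for uncorrupted data. Our step is to give each link of the chain its own amount of bias and to prove that the result is nearly optimal for every mechanism and class. The lower bounds use Assouad's hypercube method. Theorem 4.5 adapts minimum-distance estimation (Yatracos, 1985) and the classical entropy fixed-point equation (Yang & Barron, 1999).

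### 2.2 Fairness in Insurance Pricing

The discrimination-free price is due to Lindholm et al. (2022). Mozannar et al. (2020) studied fair classification with attributes privatized by randomized response, and Zhang et al. (2025) brought this setting to pricing. The later version of their paper weights the groups by their population shares and replaces (1) with a Rademacher bound. Both versions minimize one corrected loss per group. They also estimate an unknown noise rate from anchor points, when the mechanism is known to be randomized response.

## 3 Preliminaries & Problem Formulation

Let $Z=(X,Y)$ consist of the non-sensitive attributes, after any fixed transformation by the insurer, and the outcome. The sensitive attribute $D$ has law $p$. The report $S$ is drawn from a Markov kernel $Q(\cdot\mid D)$, independently of $Z$ given $D$. All spaces are standard Borel. The TTP observes $n$ i.i.d. copies of $(Z,S)$.

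**Definition 3.1.** Prices: the best-estimated price is $\mu(x,d)=\mathbb E[Y\mid X=x,D=d]$. For a reference law $\mathbb P^*$, the discrimination-free price is $h^*(x)=\int\mu(x,d)\,d\mathbb P^*(d)$.

A *group* is a set $A$ of attribute values with $p(A)>0$, such as one category or an age band. We write $g=\mathbf 1_A/p(A)$. Fix a hypothesis class $\mathcal F$ and a loss $L$, scaled so that $\ell_f(z)=L(f(x),y)\in[0,1]$.

**Definition 3.2.** Excess Risk: for a group $A$,

$$
\mathcal R_A(f)=\mathbb E[g(D)\ell_f(Z)],\qquad \mathcal E_A(f)=\mathcal R_A(f)-\inf_{f'\in\mathcal F}\mathcal R_A(f'),\qquad \mathfrak M_A=\inf_{\hat f}\sup_P\mathbb E\,\mathcal E_A(\hat f).
$$

The supremum is over all laws of $(Z,D)$ with $D\sim p$. The infimum is over all learners, which may know $(p,Q)$, randomize, and predict outside $\mathcal F$.

The objective of Zhang et al. is a sum $\sum_kw_k\mathcal R_k(f_k)$ over single categories, with $w_k=1$ or $w_k=p_k$. Whenever we specialize to absolute or squared loss, outcomes and predictions lie in $[0,1]$.

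**Definition 3.3.** Complexity: $\mathrm{fat}_\gamma$ is the supremum of the integers $v$ for which there are points $x_1,\dots,x_v$ and levels $\rho_1,\dots,\rho_v$ such that each $\sigma\in\{\pm1\}^v$ admits $f_\sigma\in\mathcal F$ with $\sigma_i(f_\sigma(x_i)-\rho_i)\ge\gamma$ for all $i$.

Let $N(\gamma)$ be the largest, over $z_1,\dots,z_n$, of the smallest size of a $\gamma$-cover of $\{(\ell_f(z_i))_{i\le n}:f\in\mathcal F\}$ in the maximum norm. Set $H(\gamma)=\ln(2N(\gamma))$.

Throughout, $C$ and $c$ denote positive absolute constants. We make the usual measurability assumptions and suppose that empirical minimizers exist. For approximate minimizers, the optimization error is added to the bounds. All proofs are in Appendix A.

## 4 Discrimination-free Pricing

### 4.1 The Modulus of a Privacy Mechanism

For a function $u$ of the attribute, write $\bar u(S)=\mathbb E[u(D)\mid S]$. For functions of the report, $\|\cdot\|_2$ is the $L^2$ norm under the law of $S$.

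**Definition 4.1.** Modulus: for $t>0$,

$$
\omega_A(t)=\sup\big\{\mathbb E[u(D)\mid D\in A]\ :\ |u|\le1,\ \|\bar u\|_2\le t\big\}.
$$

A *weight* is a function $a(S)$ used in place of the unobserved $g(D)$. Put $Qa(d)=\mathbb E[a(S)\mid D=d]$, and define the bias and total cost of a weight by

$$
B(a)=\mathbb E|g(D)-Qa(D)|,\qquad V_t(a)=B(a)+t\|a\|_2+t^2\|a\|_\infty .
$$

**Lemma 4.2.** *The supremum in Definition 4.1 is attained, and*

$$
\omega_A(t)=\min_a\{B(a)+t\|a\|_2\}.
$$

*There is a weight $a_t$ with $V_t(a_t)\le3\omega_A(t)$. The modulus is nondecreasing, satisfies $\min(1,t)\le\omega_A(t)\le1$, and obeys $\omega_A(bt)\le b\,\omega_A(t)$ for $b\ge1$.*

**Remark:** For finite alphabets, $a_t$ can be found by minimizing $V_t$, which is a second-order cone program. We set $\omega_A(\infty)=1$.

### 4.2 Pricing under a Known Mechanism: Classes of Finite Dimension

Let $\hat f_a$ minimize $\frac1n\sum_ia(S_i)\ell_f(Z_i)$ over $\mathcal F$. We call this a *single-weight correction*.

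**Theorem 4.3.** *Let $p$, $Q$, $A$ and $n$ be arbitrary.*

*(a) Suppose that $\{\ell_f\}$ has pseudo-dimension at most $v$, where $v\ge1$. Let $\delta\in(0,1)$ and $t=\sqrt{(v+\ln(1/\delta))/n}$. For each bounded weight $a$, with probability at least $1-\delta$,*

$$
\mathcal E_A(\hat f_a)\le B(a)+Ct\|a\|_2+C\|a\|_\infty\frac{\ln(1/\delta)}n\le CV_t(a).
$$

*In particular, $a=a_t$ gives $\mathcal E_A(\hat f_a)\le C\omega_A(t)$.*

*(b) For the 0–1 loss and every binary class of VC dimension $v\ge1$,*

$$
\tfrac1{32}\,\omega_A\big(\sqrt{v/n}\big)\le\mathfrak M_A\le C\,\omega_A\big(\sqrt{v/n}\big).
$$

*(c) In the setting of (b), let $D\in[K]$, and suppose that the matrix $G_{kl}=\mathbb E[\mathbb P(D=k\mid S)\mathbb P(D=l\mid S)]$ is invertible. Put $s_k=\sqrt{(G^{-1})_{kk}\,v/n}$, and assume $\max_ks_k^2\le1/(2\ln(200K))$. For all $w_k\ge0$, the minimax value of $\mathbb E\sum_kw_k\mathcal E_k(\hat f_k)$ lies between $\frac1{128}\sum_kw_ks_k$ and $C\sum_kw_ks_k$.*

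**Remark:** If the loss is convex in the prediction, its sublevel sets are intervals. Sauer's lemma then bounds the pseudo-dimension of $\{\ell_f\}$ by a constant times that of $\mathcal F$. Part (a) therefore covers bounded squared and Poisson deviance losses. Neither (a) nor (b) requires an invertible mechanism.

### 4.3 Pricing under a Known Mechanism: Arbitrary Classes

A rich class calls for several compromises between bias and variance. Coarse differences between hypotheses are few and large, so they need a nearly unbiased weight. Fine differences are numerous and small, so they need a weight of low variance and can tolerate bias. The *multiscale correction* treats the scales separately. Let $J=\lceil\log_2(2n)\rceil$.

**Step 1: Covering.** For $j=1,\dots,J$, use only $Z_1,\dots,Z_n$ to choose a smallest $2^{-j}$-cover of the loss vectors in the maximum norm. Let $\ell_f^j\in\mathbb R^n$ be a nearest element to the loss vector of $f$, and let $\ell_f^0=0$.

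**Step 2: Weighting.** Put $t_j=\sqrt{H(2^{-j})/n}$ and $a^j=a_{t_j}$.

**Step 3: Minimizing.** Return a minimizer $\hat f$ over $\mathcal F$ of

$$
\hat{\mathcal R}(f)=\sum_{j=1}^J\frac1n\sum_{i=1}^na^j(S_i)\,\big(\ell_f^j-\ell_f^{j-1}\big)_i. \tag{2}
$$

**Theorem 4.4.** *Let $p$, $Q$, $A$ and $n$ be arbitrary.*

*(a) For every class and every loss with values in $[0,1]$, the multiscale correction satisfies*

$$
\mathbb E\,\mathcal E_A(\hat f)\le C\sum_{j=1}^J2^{-j}\omega_A(t_j)\le 2C\int_0^1\omega_A\Big(\sqrt{H(\gamma)/n}\Big)d\gamma .
$$

*(b) For absolute loss and every class $\mathcal F$ with at least two members,*

$$
\frac{\Psi}{16}\le\mathfrak M_A\le C\ln^2(en)\,\Psi,\qquad\text{where}\quad\Psi=\sup_{\gamma>0:\ \mathrm{fat}_\gamma\ge1}\gamma\,\omega_A\Big(\sqrt{\mathrm{fat}_\gamma/n}\Big).
$$

**Remark:** Nothing is assumed about the dependence between $Z$ and $D$. Without privatization, $\omega_A(t)=\min\{1,t/\sqrt{p(A)}\}$, and (a) reduces to an entropy bound of Dudley's type. Proposition 5.2 gives examples in which (a) matches the lower bound with no logarithmic loss.

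### 4.4 Accuracy of the Price

We next estimate $\mu_A(x)=\mathbb E[Y\mid X=x,D\in A]$ directly, for $Y\in[0,1]$. A price is quoted to members of every group, so the groups must have comparable rating factors.

**Assumption A:** (Overlap) For a known probability measure $\nu$ and some $\kappa\ge1$, the law of $X$ given $D=d$ has a $\nu$-density in $[1/\kappa,\kappa]$ for almost every $d$.

Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

**Theorem 4.5.** *Suppose that Assumption A holds.*

*(a) Suppose that $\mathcal F$ has a $\gamma$-net of size $N$ in $L^2(\nu)$. For each $\delta\in(0,1)$ there is an estimator such that, with probability at least $1-\delta$,*

$$
\|\hat f-\mu_A\|_\nu\le C\kappa^2\Big[\inf_{f\in\mathcal F}\|f-\mu_A\|_\nu+\gamma+\omega_A\Big(\sqrt{\ln(2N^3/\delta)/n}\Big)\Big].
$$

*(b) Let $\mathcal F$ be convex, contain the constant $1/2$, and have at least two members. Put*

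$$
\gamma_n=\sup\Big\{\gamma>0:\ \mathrm{fat}_\gamma\ge1,\ \gamma\le\omega_A\big(\sqrt{\mathrm{fat}_\gamma/n}\big)\Big\}.
$$

*Consider the minimax value of $\mathbb E\|\hat f-\mu_A\|_\nu$ over laws that satisfy Assumption A and have $\mu_A\in\mathcal F$. Its supremum over $\nu$ lies between $\gamma_n/32$ and $C\kappa^2\gamma_n\sqrt{\ln(2/\gamma_n)}$.*

**Remark:** Partition the attribute space into groups $A_1,\dots,A_K$, and set $\hat h=\sum_k\mathbb P^*(A_k)\hat f_k$. Since $\mu_{A_k}(x)$ is an average of $\mu(x,d)$ over $d\in A_k$,

$$
\|\hat h-h^*\|_\nu\le\sum_k\mathbb P^*(A_k)\|\hat f_k-\mu_{A_k}\|_\nu+\sup_{x,k}\ \sup_{d,d'\in A_k}|\mu(x,d)-\mu(x,d')| .
$$

The last term vanishes for single categories. For a continuous attribute with $\mu$ Lipschitz in $d$, it is at most the Lipschitz constant times the band width.

### 4.5 Pricing under an Unknown Mechanism

Let $D\in[K]$ and $A=\{k\}$, and let $S$ take values in a finite set $\mathcal S$. Now neither $p$ nor $Q$ is known. The TTP holds $m$ further independent pairs $(D,S)$, for instance from an audit of the mechanism. Let $\hat P$ be their empirical law, and define

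$$
\beta=\frac{\ln(2^K|\mathcal S|/\delta)}m,\qquad t^2=\frac{v+\ln(1/\delta)}n+|\mathcal S|\beta,\qquad\tilde q(s)=4\beta+\sum_d\hat P(d,s).
$$

Let $\hat a$ minimize the convex function

$$
\hat V(a)=\sum_d\Big|\mathbf 1\{d=k\}-\sum_s\hat P(d,s)a(s)\Big|+t\Big(\sum_s\tilde q(s)a(s)^2\Big)^{1/2}+t^2\|a\|_\infty .
$$

**Theorem 4.6.** *Under the hypothesis of Theorem 4.3(a), with $t$ as just defined, $\mathcal E_k(\hat f_{\hat a})\le C\omega_k(t)$ with probability at least $1-2\delta$.*

**Remark:** The bound involves the modulus of the true mechanism, which may be asymmetric or singular. It has the same order as in the known case once $|\mathcal S|\beta\le v/n$.

## 5 Examples & Results

### 5.1 Randomized Response

Let $\bar\pi=(1-\pi)/(K-1)$, $\lambda=\pi-\bar\pi>0$ and $q_k=\mathbb P(S=k)$. Up to scaling, the estimator of Zhang et al. uses the weight $a(s)=(\mathbf 1\{s=k\}-\bar\pi)/(\lambda p_k)$. It has $B(a)=0$, $\|a\|_2\le\sqrt{q_k}/(\lambda p_k)$ and $\|a\|_\infty\le1/(\lambda p_k)$. Under their condition $n\ge8\ln(K/\delta)/\min_kq_k$, Theorem 4.3(a) and a union bound give, with probability at least $1-\delta$,

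$$
\sum_k\mathcal E_k(\hat f_k)\le C\sqrt{\frac{v+\ln(K/\delta)}n}\ \sum_k\frac{\sqrt{q_k}}{\lambda p_k}.
$$

For equal groups the prefactor is $K^{3/2}/\lambda$, compared with $K^2/\lambda$ in (1). Here $(G^{-1})_{kk}=1+(K-1)/\lambda^2$, so Theorem 4.3(c) shows that this order is optimal.

For unequal groups, an excess risk bound must involve $p_k$, which (1) does not. Indeed, multiples of $\mathbf 1_{\{k\}}$ show that $\omega_k(t)\ge\min\{1,t/\sqrt{p_k}\}$ under every mechanism.

For richer classes the estimator itself has to change.

**Proposition 5.1.** *Let $n=m^6$ for a sufficiently large integer $m$. Let $D,S\in\{\pm1\}$ with $p(-1)=1/m$, and apply randomized response with $\lambda=1/m$. Take absolute loss and $\mathcal F=\{f:\{1,2,\dots\}\to[0,1]\ :\ f(x)\le x^{-1/4}\text{ for all }x\}$.*

*(a) Under every law, the multiscale correction has $\mathbb E\sum_dp(d)\mathcal E_d(\hat f_d)\le Cn^{-1/4}$.*

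*(b) For every nonzero weight $a$, there is a law under which $p(+1)\,\mathbb E\,\mathcal E_{+1}(\hat f_a)\ge cn^{-1/6}$.*

Thus no analysis of $\hat f_a$, for any choice of $a$, can yield Theorem 4.4.

### 5.2 A Continuous Attribute

Let $D$ be uniform on $[0,1]$, and let $A=[0,1/2]$. Obtain $S$ by adding Laplace noise of scale $1/\epsilon$, where $\epsilon\le1$. This mechanism is $\epsilon$-locally differentially private.

**Proposition 5.2.** *We have $\omega_A(t)\asymp\min\{1,(t^2/\epsilon^3)^{1/5}\}$. For a binary class of VC dimension $v\ge1$ under 0–1 loss,*

$$
\mathfrak M_A\asymp\min\big\{1,(v/(n\epsilon^3))^{1/5}\big\}.
$$

*For the 1-Lipschitz functions from $[0,1]^r$ to $[0,1]$ under absolute loss, with $r\ne5$ and $n\epsilon^3\ge1$,*

$$
\mathfrak M_A\asymp(n\epsilon^3)^{-1/\max(r,5)},
$$

*where the constants depend only on $r$.*

Laplace noise therefore slows a parametric class from $n^{-1/2}$ to $n^{-1/5}$. For a Lipschitz tariff with six or more rating factors and fixed $\epsilon$, it leaves the non-private rate $n^{-1/r}$ unchanged.

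## 6 Discussion & Conclusion

The difficulty of learning a group-specific predictor is determined by two separate objects: the modulus of the mechanism and the scale-sensitive dimension of the class. This extends the guarantee of Zhang et al. to arbitrary mechanisms and continuous attributes, with matching or nearly matching lower bounds.

Several limits remain. The lower bounds concern 0–1 loss, absolute loss and $L^2$ error. For a sum over groups, we prove optimality up to absolute constants only under the conditions of Theorem 4.3(c). For $h^*$ and for the audit sample size we prove upper bounds only. An audit sample is also different side information from an anchor point. Finally, the multiscale correction enumerates covers, and an efficient version would be valuable.

## References

- N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.
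- D. Bartl, S. Mendelson (2025). Uniform mean estimation via generic chaining. Preprint.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*
- L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, C. Zhang (2026). Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200.
- D. Donoho, R. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- P. Gaillard, S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- A. Juditsky, A. Nemirovski (2009). Nonparametric estimation by convex programming. *Ann. Statist.*
- M. Lindholm, R. Richman, A. Tsanakas, M. Wüthrich (2022). Discrimination-free insurance pricing. *ASTIN Bulletin*.
- S. Loustau (2012). Statistical learning with indirect observations. arXiv:1201.6115.
- S. Mendelson, R. Vershynin (2003). Entropy and the combinatorial dimension. *Invent. Math.*
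- H. Mozannar, M. Ohannessian, N. Srebro (2020). Fair learning with private demographic data. *ICML*.
- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari (2013). Learning with noisy labels. *NeurIPS*.
- Y. Polyanskiy, Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- A. van der Vaart, J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- B. van Rooyen, R. Williamson (2015). Learning in the presence of corruption. arXiv:1504.00091.
- Y. Yang, A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*
- T. Zhang, S. Liu, P. Shi (2025). Discrimination-free insurance pricing with privatized sensitive attributes. arXiv:2504.11775. The theorem number in Section 1 and bound (1) refer to the earlier manuscript, *Discrimination-free Pricing with Privatized Sensitive Attributes*.

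## A Deferred Proofs

We write $\omega=\omega_A$. Besides textbook inequalities, we use four published results. For a function class $\mathcal G$, let $\xi(\mathcal G)=\sup_{\psi\in\mathcal G}|(P_n-P)\psi|$, where $P_n$ is the empirical measure.

**(F1)** (van der Vaart & Wellner, Theorems 2.6.7 and 2.14.1.) A $[0,1]$-valued class of pseudo-dimension at most $v\ge1$ has $L^2$ covering numbers at most $(C/\eta)^{Cv}$ at each radius $\eta\in(0,1)$, under every probability measure. If a class $\mathcal G$ with envelope $F$ obeys this bound at radius $\eta\|F\|_{L^2(\nu)}$ under every finitely supported $\nu$, then $\mathbb E\xi(\mathcal G)\le C\|F\|_{L^2(P)}\sqrt{v/n}$.

**(F2)** (Bousquet.) If $|\psi|\le b$ and $P\psi^2\le s^2$ on $\mathcal G$, then with probability at least $1-\delta$,
$$
\xi(\mathcal G)\le2\mathbb E\xi(\mathcal G)+Cs\sqrt{\ln(1/\delta)/n}+Cb\ln(1/\delta)/n.
$$

**(F3)** (Alon et al.) For $\gamma\in(0,1)$, a $[0,1]$-valued class has, on any $n$ points, a maximum-norm $\gamma$-cover of log-size at most $C\max(1,\mathrm{fat}_{\gamma/4})\ln^2(en/\gamma)$.

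**(F4)** (Mendelson & Vershynin.) For $\gamma\in(0,1)$ and every probability measure $\nu$, such a class has a $C\gamma$-net in $L^2(\nu)$ of log-size at most $C\,\mathrm{fat}_\gamma\ln(2/\gamma)$.

### A.1 Lemma 4.2 Proof

Define
$$
\Phi(a,u)=\mathbb E[(g-Qa)(D)u(D)]+t\|a\|_2=\mathbb E[gu]-\mathbb E[a\bar u]+t\|a\|_2.
$$
This function is convex in $a\in L^2$. It is affine and weak\* continuous in $u$ on the unit ball of $L^\infty(p)$, which is weak\* compact. Ky Fan's minimax theorem gives $\inf_a\max_u\Phi=\max_u\inf_a\Phi$.

On the left, $\max_u\Phi=B(a)+t\|a\|_2$. This is convex, continuous and coercive on a Hilbert space, so it attains its minimum. On the right, $\inf_a\Phi$ equals $\mathbb E[gu]$ if $\|\bar u\|_2\le t$, and $-\infty$ otherwise. This proves the identity and attainment.

Let $a$ be a minimizer. If $a=0$, take $a_t=0$. Otherwise clip $a$ to $[-T,T]$, where $T=\|a\|_2/t$. Since $(|y|-T)_+\le y^2/(4T)$, clipping increases $B$ by at most $t\|a\|_2/4$. It does not increase the $L^2$ norm, and $t^2T=t\|a\|_2$. Hence the clipped weight has $V_t\le3\omega(t)$.

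Monotonicity and $\omega\le1$ are immediate. The constant $u=\min(1,t)$ is feasible. If $u$ is feasible at $bt$, then $u/b$ is feasible at $t$. $\square$

### A.2 Two Lemmas for the Lower Bounds

Let $X$ be uniform on distinct points $x_1,\dots,x_v$ and independent of $D$. Given $X=x_i$ and $D=d$, draw a mark $M$ from a finite set containing $0$ and $1$, with

$$
\mathbb P(M=1\mid x_i,d)=b_i+U_i(d)/8,\qquad\mathbb P(M=0\mid x_i,d)=b_i'-U_i(d)/8. \tag{3}
$$

Here $b_i,b_i'\ge3/8$ and $|U_i|\le1$. The probabilities of the other marks depend on neither $d$ nor $U_i$. The outcome $Y$ is a fixed function of $(X,M)$.

**Lemma A.1.** *Suppose that two laws of the form (3) differ only at one index $i$, where $U_i-U_i'=2u$ and $\|\bar u\|_2^2\le v/n$. Then every test between them based on $n$ copies of $(Z,S)$ has average error probability at least $1/4$.*

*Proof.* Reveal $M$ to the tester. The pair $(X,S)$ has the same distribution under both laws, and the conditional laws of $M$ agree unless $X=x_i$. In that case two of their probabilities differ by $|\bar u(S)|/4$, and each of these is at least $1/4$. The conditional $\chi^2$ divergence is therefore at most $\bar u(S)^2/2$. So the Kullback–Leibler divergence between the samples is at most $n\|\bar u\|_2^2/(2v)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. $\square$

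**Lemma A.2.** *Under absolute loss, if $\mathrm{fat}_\gamma\ge1$, then $\mathfrak M_A\ge\gamma\,\omega(\sqrt{\mathrm{fat}_\gamma/n})/16$.*

*Proof.* Let $v=\min(\mathrm{fat}_\gamma,n)$. Since $\omega=1$ on $[1,\infty]$, we have $\theta:=\omega(\sqrt{v/n})=\omega(\sqrt{\mathrm{fat}_\gamma/n})$. Let $u$ attain $\omega(\sqrt{v/n})$. Take $v$ shattered points with levels $\rho_i$, which necessarily lie in $[\gamma,1-\gamma]$.

Draw $\sigma$ uniformly from $\{\pm1\}^v$. In (3), set $U_i=\sigma_iu$ and $b_i=b_i'=1/2-\theta/8$, with $Y=M$ on the marks $0$ and $1$. Add two marks of probability $\theta/8$ each, on which $Y=\rho_i+\gamma$ and $Y=\rho_i-\gamma$.

Given $X=x_i$ and $D\in A$, the expected loss of a prediction $y\in[0,1]$ equals a term free of $y$ plus

$$
\frac\theta4\Big[\max(|y-\rho_i|,\gamma)-\sigma_i(y-\rho_i)\Big].
$$

The bracket is nonnegative and vanishes at $y=f_\sigma(x_i)$. It is at least $\gamma$ when $\sigma_i(y-\rho_i)\le0$. Condition on the other signs and apply Lemma A.1: for $y=\hat f(x_i)$, this last event has probability at least $1/4$. Averaging over $i$ gives an expected excess risk of at least $\gamma\theta/16$. $\square$

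### A.3 Theorem 4.3 Proof

**Step 1: The upper bounds.** Let $\mathcal G=\{a\ell_f:f\in\mathcal F\}$. Conditional independence gives $\mathbb E[a(S)\ell_f(Z)]=\mathbb E[Qa(D)\ell_f(Z)]$. Since $|\ell_f-\ell_{f'}|\le1$ and $\hat f_a$ is an empirical minimizer,
$$
\mathcal E_A(\hat f_a)\le B(a)+2\xi(\mathcal G).
$$
An $\eta$-cover of $\{\ell_f\}$ under the probability measure proportional to $a^2\nu$ yields an $\eta\|a\|_{L^2(\nu)}$-cover of $\mathcal G$ under $\nu$. By (F1) with envelope $|a|$, we get $\mathbb E\xi(\mathcal G)\le C\|a\|_2\sqrt{v/n}$. Now (F2) proves (a). Taking expectations with $a=a_{\sqrt{v/n}}$ proves the upper bound in (b), because the 0–1 loss class has VC dimension $v$.

**Step 2: The lower bound in (b).** Use the construction of Lemma A.2 with $\gamma=\rho_i=1/2$. Then $Y$ is binary, and absolute loss coincides with 0–1 loss.

**Step 3: Part (c).** Put $t=\sqrt{v/n}$. We have $\|\bar u\|_2^2=u^\top Gu$, so Cauchy–Schwarz gives $\omega_k(t)\le s_k$. The upper bound follows from (b).

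For the lower bound, draw independent vectors $\zeta_i\sim N(0,I_K)$. In (3), take $b_i=b_i'=1/2$ and $Y=M$. Let $U_i=tG^{-1/2}\zeta_i$ if this vector lies in $[-1,1]^K$, and $U_i=0$ otherwise. Its $k$-th coordinate before truncation is $N(0,s_k^2)$, so truncation has probability at most $2K\exp(-1/(2\max_ks_k^2))\le0.01$.

Fix $i$ and $k$. Let $e$ be the unit vector along the $k$-th column of $G^{-1/2}$, and let $\zeta_i'=\zeta_i-2\langle\zeta_i,e\rangle e$. Consider the event that neither $\zeta_i$ nor $\zeta_i'$ causes truncation and that $1/2\le|\langle\zeta_i,e\rangle|\le1$. It has probability at least $0.29-0.02>1/4$.

On this event, condition on the unordered pair $\{\zeta_i,\zeta_i'\}$ and on all the other vectors. Reflection preserves the Gaussian law, so the two candidates are equally likely. They give opposite values of $U_i(k)$, of magnitude at least $s_k/2$. Half their difference is $u=t\langle\zeta_i,e\rangle G^{-1/2}e$, which satisfies $u^\top Gu\le t^2$.

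By Lemma A.1, $\hat f_k(x_i)$ differs from the optimal label with conditional probability at least $1/4$. Such an error costs $|U_i(k)|/4\ge s_k/8$ at $x_i$. The class realizes the optimal labels on the shattered points, so the prior average of $\mathbb E\,\mathcal E_k$ is at least $s_k/128$. The prior does not depend on $k$, so these bounds can be summed. $\square$

### A.4 Theorem 4.4 Proof

**Step 1: The links.** Let $\Delta_f^j=\ell_f^j-\ell_f^{j-1}$. Given $Z_1,\dots,Z_n$, there are at most $N(2^{-j})^2$ such vectors, and each has maximum norm at most $3\cdot2^{-j}$. Let $\varepsilon_i$ be independent uniform signs. Since $\ln(2N(2^{-j})^2)\le2nt_j^2$, the sub-Gaussian maximal inequality gives, for every fixed $w\in\mathbb R^n$,

$$
\mathbb E_\varepsilon\max_f\Big|\frac1n\sum_i\varepsilon_iw_i(\Delta^j_f)_i\Big|\le6\cdot2^{-j}t_j\Big(\frac1n\sum_iw_i^2\Big)^{1/2}. \tag{4}
$$

Moreover, $\sum_{j\le J}\Delta_f^j=\ell_f^J$ is within $2^{-J}$ of the loss vector of $f$.

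**Step 2: The error from privatization.** Let $\tilde{\mathcal R}(f)=\frac1n\sum_ig(D_i)\ell_f(Z_i)$. Put $r_j=g-Qa^j$ and $W_{ij}=a^j(S_i)-Qa^j(D_i)$. Then

$$
\hat{\mathcal R}(f)-\tilde{\mathcal R}(f)=\sum_j\frac1n\sum_i\big(W_{ij}-r_j(D_i)\big)(\Delta_f^j)_i+\frac1n\sum_ig(D_i)\big((\ell_f^J)_i-\ell_f(Z_i)\big).
$$

The last term has expected supremum at most $2^{-J}$, because $\mathbb Eg=1$. The term containing $r_j$ has expected supremum at most $3\cdot2^{-j}B(a^j)$.

Conditionally on all the pairs $(Z_i,D_i)$, the links are fixed and $W_{1j},\dots,W_{nj}$ are independent and centered. Apply conditional symmetrization, then (4), then Jensen's inequality with $\mathbb EW_{ij}^2\le\|a^j\|_2^2$. This yields

$$
\mathbb E\sup_f|\hat{\mathcal R}-\tilde{\mathcal R}|\le2^{-J}+\sum_j2^{-j}\big(3B(a^j)+12t_j\|a^j\|_2\big).
$$

**Step 3: The error from sampling.** Symmetrization bounds $\mathbb E\sup_f|\tilde{\mathcal R}-\mathcal R_A|$ by $2\,\mathbb E\sup_f|\frac1n\sum_i\varepsilon_ig(D_i)\ell_f(Z_i)|$. Expand the loss vector into its links, and write $g=r_j+Qa^j$ on link $j$. Since $\mathbb E(Qa^j)^2\le\|a^j\|_2^2$, inequality (4) gives

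$$
\mathbb E\sup_f|\tilde{\mathcal R}-\mathcal R_A|\le2\cdot2^{-J}+\sum_j2^{-j}\big(6B(a^j)+12t_j\|a^j\|_2\big).
$$

**Step 4: Part (a).** We have $\mathcal E_A(\hat f)\le2\sup_f|\hat{\mathcal R}-\mathcal R_A|$. Lemma 4.2 gives $B(a^j)+t_j\|a^j\|_2\le3\omega(t_j)$ and $2^{-J}\le1/(2n)\le\omega(t_1)$. This proves the first inequality. The second holds because $H(\gamma)\ge H(2^{-j})$ on $[2^{-j-1},2^{-j}]$.

**Step 5: Part (b).** The lower bound is Lemma A.2. For the upper bound, let $\Gamma=\sup_{f,f'\in\mathcal F}\|f-f'\|_\infty>0$, and fix $f_0\in\mathcal F$. Steps 1–4 use only that the losses are $[0,1]$-valued functions of $Z$. We may therefore apply them to
$$
\ell_f'=\frac12+\frac{\ell_f-\ell_{f_0}}{2\Gamma},
$$
which divides all excess risks by $2\Gamma$.

Absolute loss is 1-Lipschitz. Hence a cover of $\mathcal F'=\{\frac12+(f-f_0)/(2\Gamma)\}$ yields a cover of $\{\ell_f'\}$ of the same radius. The fat-shattering dimension of $\mathcal F'$ at scale $2^{-j-2}$ equals that of $\mathcal F$ at scale $\gamma_j=\Gamma2^{-j-1}$. It is at least one, since $\gamma_j<\Gamma/2$.

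As $2^J\le4n$, (F3) shows that the values $t_j$ for the rescaled losses satisfy $t_j\le C\ln(en)\sqrt{\mathrm{fat}_{\gamma_j}/n}$. By (a) and Lemma 4.2,

$$
\mathfrak M_A\le C\ln(en)\sum_{j\le J}\gamma_j\,\omega\Big(\sqrt{\mathrm{fat}_{\gamma_j}/n}\Big)\le C\ln^2(en)\,\Psi.\qquad\square
$$

### A.5 Theorem 4.5 Proof

**Step 1: The estimator.** Let $\mathcal N\subseteq\mathcal F$ be the net, with functions that agree $\nu$-almost everywhere identified. If it has one member, return that member. Otherwise let $t^2=\ln(2N^3/\delta)/n$ and $a=a_t$. Let $\phi$ range over the functions $(f'-f'')/\|f'-f''\|_\nu$ for distinct $f',f''\in\mathcal N$.

For $f\in\mathcal N$, let $\hat T(\phi,f)$ be the sample mean of $W=a(S)\phi(X)(Y-f(X))$, after each observation has been clipped at $\pm\|a\|_2/t$. Let $\hat f$ minimize $\max_\phi|\hat T(\phi,f)|$ over $\mathcal N$.

**Step 2: Part (a).** Define
$$
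T(\phi,f)=\mathbb E[g(D)\phi(X)(Y-f(X))]=\mathbb E[\phi(X)(\mu_A-f)(X)\mid D\in A].
$$
Assumption A gives $\mathbb E[\phi(X)^2\mid D]\le\kappa$. Hence $|\mathbb EW-T(\phi,f)|\le\sqrt\kappa B(a)$ and, by conditional independence, $\mathbb EW^2\le\kappa\|a\|_2^2$. Clipping moves the mean by at most $\kappa t\|a\|_2/4$. By Bernstein's inequality, the clipped sample mean is within $C\sqrt\kappa\,t\|a\|_2$ of its expectation, except with probability $2e^{-nt^2}$.

There are at most $N^3$ pairs $(\phi,f)$. So, with probability at least $1-\delta$, all of them satisfy $|\hat T-T|\le\eta:=C\kappa\,\omega(t)$.

Let $f_0\in\mathcal N$ be nearest to $\mu_A$, at distance $\Delta\le\gamma+\inf_{\mathcal F}\|f-\mu_A\|_\nu$. Then $|T(\phi,f_0)|\le\kappa\Delta$ for all $\phi$, and the definition of $\hat f$ gives $|T(\phi,\hat f)|\le\kappa\Delta+2\eta$. If $\hat f\ne f_0$, take $\phi=(\hat f-f_0)/\|\hat f-f_0\|_\nu$ to obtain

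$$
\kappa^{-1}\|\hat f-f_0\|_\nu\le T(\phi,f_0)-T(\phi,\hat f)\le2\kappa\Delta+2\eta .
$$

The triangle inequality proves (a).

**Step 3: The upper bound in (b).** Note that $0<\gamma_n\le1/2$, and let $\gamma=2\gamma_n$. If $\mathrm{fat}_\gamma=0$, then $\mathcal F$ has diameter at most $2\gamma$, and any member suffices. Otherwise $\gamma\le1/2$ and $\omega(\sqrt{\mathrm{fat}_\gamma/n})<\gamma$. Apply (a) to the net from (F4) with $\delta=\gamma$. By Lemma 4.2 the modulus term is at most $C\gamma\sqrt{\ln(2/\gamma)}$. The failure event contributes at most $\gamma$ to the expected error.

**Step 4: The lower bound in (b).** Let $\gamma$ belong to the set defining $\gamma_n$, and take $v=\min(\mathrm{fat}_\gamma,n)$ shattered points. The convex hull of the vectors $(f_\sigma(x_i)-\rho_i)_i$ has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^v$.

Mix with the constant $1/2$, giving that constant weight $3/4$. This shows that $\mathcal F$ realizes every vector within maximum distance $\gamma/4$ of $(b_i)_i$, where $b_i=3/8+\rho_i/4\in[3/8,5/8]$.

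Scale down a maximizer for $\omega(\sqrt{v/n})$ to obtain a feasible $u$ with $\mathbb E[u\mid D\in A]=\gamma$. In (3), take $b_i'=1-b_i$, $Y=M$ and $U_i=\sigma_iu$ with uniform signs. Assumption A holds with $\nu$ uniform on the points, and $\mu_A(x_i)=b_i+\sigma_i\gamma/8$ is realized by $\mathcal F$.

By Lemma A.1, the error at each point is at least $\gamma/8$ with probability at least $1/4$. The expected $L^1(\nu)$ error, and hence the expected $L^2(\nu)$ error, is at least $\gamma/32$. Take the supremum over $\gamma$. $\square$

### A.6 Theorem 4.6 Proof

Let $P(d,s)$ be the true law of $(D,S)$, let $q$ be its second marginal, and put $e(s)=\sum_d|\hat P(d,s)-P(d,s)|$. Apply Bernstein's inequality to $\sigma_D\mathbf 1\{S=s\}$ for each $s\in\mathcal S$ and $\sigma\in\{\pm1\}^K$. With probability at least $1-\delta$, for all $s$,

$$
e(s)\le\sqrt{2q(s)\beta}+2\beta\le q(s)/2+3\beta .
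$$

On this event $q/2+\beta\le\tilde q\le3q/2+7\beta$, and consequently $e\le3\sqrt{\beta\tilde q}$.

Write $\hat B(a)$ for the first term of $\hat V(a)$, and write $\|a\|_{\tilde q}^2=\sum_s\tilde q(s)a(s)^2$. Replacing $\hat P$ by $P$ in $\hat B$ gives $B$. Using $|\mathcal S|\beta\le t^2$ and Cauchy–Schwarz, we obtain for all $a$ at once

$$
|\hat B(a)-B(a)|\le\sum_s|a(s)|e(s)\le3t\|a\|_{\tilde q},\qquad\frac{\|a\|_2}{\sqrt2}\le\|a\|_{\tilde q}\le2\|a\|_2+3t\|a\|_\infty .
$$

Thus $V_t\le5\hat V$ and $\hat V\le13V_t$. It follows that $V_t(\hat a)\le5\hat V(a_t)\le195\,\omega(t)$. The weight $\hat a$ is independent of the training sample, and $V_t$ is nondecreasing in $t$. Theorem 4.3(a) completes the proof. $\square$

### A.7 Proposition 5.1 Proof

**Step 1: Part (a).** Fix $\gamma\le1$, and put $R=\gamma^{-4}$. The interval $[0,x^{-1/4}]$ has a $\gamma$-cover with at most $(R/x)^{1/4}$ points if $x\le R$, and with one point otherwise. Since $\sum_{x\le R}\ln(R/x)\le R$, we get $H(\gamma)\le\ln2+R/4\le\gamma^{-4}$.

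For the group $d$, the weight $(1+mds)/(2p(d))$ has zero bias. For the group $+1$, the constant weight $1$ has bias $2/m$. Lemma 4.2 gives

$$
\omega_{-1}(t)\le\min(1,m^2t),\qquad\omega_{+1}(t)\le\min\{1,\ 2/m+t,\ 2mt\}\le\min(1,t)+\tfrac2m\min(1,m^2t).
$$

Substitute $t=\gamma^{-2}m^{-3}$ in Theorem 4.4(a), and use $\int_0^1\min(1,b\gamma^{-2})\,d\gamma\le2\sqrt b$. The weighted sum is at most $Cm^{-3/2}=Cn^{-1/4}$.

**Step 2: Part (b).** Write $a(s)=\alpha_0+\alpha_1s$, scaled so that $\|a\|_\infty=|\alpha_0|+|\alpha_1|=1$. Then $Qa(d)=\alpha_0+\alpha_1d/m$. Both reports have probability at least $1/4$, so $\|a\|_2^2\ge1/4$.

Take $Y$ binary, and put $Y'=2Y-1$ and $W^x=a(S)Y'\mathbf 1\{X=x\}$. The loss equals $Y-Y'f(X)$. Hence $\hat f_a(x)=0$ whenever $\sum_iW^x_i<0$. We distinguish two cases.

*Case 1: $\alpha_0\ge2|\alpha_1|/m$.* Here $Qa\in[\alpha_0/2,3\alpha_0/2]$. Take $X=1$, $\mathbb E[Y'\mid D=+1]=1/(6m)$ and $\mathbb E[Y'\mid D=-1]=-1/2$. Then $\mathbb EW^1\le0$. Predicting $0$ costs the group $+1$ an excess risk of $1/(6m)$.

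*Case 2: $\alpha_0<2|\alpha_1|/m$.* Here $\mathbb Ea(S)\le3/m$. Take $X$, $Y'$ and $D$ independent, with $X$ uniform on $\{1,\dots,m^4\}$ and $\mathbb EY'=1/2$. Then $n\mathbb EW^x\le3m/2$. Predicting $0$ at $x$ has conditional excess risk $x^{-1/4}/2\ge1/(2m)$.

In both cases $\mathrm{Var}(Y'\mid X,S)\ge3/4$. So $n\,\mathrm{Var}(W^x)\ge3m^2/16$ at every support point, and the mean of $\sum_iW_i^x$ is at most four standard deviations. Since $|W^x|\le1$, the Berry–Esseen theorem gives
$$
\mathbb P\Big(\sum_iW^x_i<0\Big)\ge\mathbb P(N(0,1)<-4)-C/m.
$$
For large $m$, the expected excess risk is therefore at least $c/m=cn^{-1/6}$. Finally, $p(+1)\ge1/2$. $\square$

### A.8 Proposition 5.2 Proof

Let $\tau=(t^2/\epsilon^3)^{1/5}$. By monotonicity and $\omega\le1$, it suffices to evaluate the modulus when $\tau\le1/2$.

The Laplace density $k(y)=\frac\epsilon2e^{-\epsilon|y|}$ satisfies $k*(\varphi-\epsilon^{-2}\varphi'')=\varphi$ for every bounded smooth $\varphi$ with bounded derivatives. The density $q$ of $S$ is at most $\epsilon/2$ everywhere and at least $\epsilon/(2e)$ on $[0,1]$.

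**Step 1: The upper bound on the modulus.** Fix a smooth function $\chi:\mathbb R\to[0,2]$ that equals $2$ on $(-\infty,-1]$ and $0$ on $[1,\infty)$. Put $\varphi(d)=\chi((d-\frac12)/\tau)$ and $a=\varphi-\epsilon^{-2}\varphi''$. Then $Qa=\varphi$, so $B(a)\le4\tau$. Also
$$
\|a\|_2\le2+C(\epsilon\tau)^{-2}\sqrt{\epsilon\tau}\le C(\epsilon\tau)^{-3/2}.
$$
Since $t=\epsilon^{3/2}\tau^{5/2}$, Lemma 4.2 gives $\omega(t)\le C\tau$.

**Step 2: The lower bound on the modulus.** Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\psi'(0)=-1$. Put $\varphi(d)=c\epsilon^2\tau^2\psi((d-\frac12)/\tau)$ and $u=\varphi-\epsilon^{-2}\varphi''$. Both functions are supported in $[0,1]$, so $\bar u=\varphi/q$. For small enough $c$ we have $|u|\le1$ and
$$
\|\bar u\|_2^2=\int\varphi^2/q\le Cc^2\epsilon^3\tau^5\le t^2.
$$
Moreover, $\mathbb E[u\mid D\in A]\ge-2\epsilon^{-2}\varphi'(1/2)=2c\tau$. Hence $\omega(t)\ge2c\tau$.

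**Step 3: The rates.** The rate for VC classes is Theorem 4.3(b).

For the Lipschitz class, the classical Kolmogorov–Tikhomirov estimate gives $H(\gamma)\le C_r\gamma^{-r}$. A grid of spacing $2\gamma$ gives $\mathrm{fat}_\gamma\ge(2\gamma)^{-r}$ for $\gamma\le1/2$.

Put $n'=n\epsilon^3$. Theorem 4.4(a) bounds $\mathfrak M_A$ by $C_r\int_0^1\min\{1,(\gamma^rn')^{-1/5}\}\,d\gamma$. This integral is of order $(n')^{-1/5}$ if $r<5$, and $(n')^{-1/r}$ if $r>5$. Lemma A.2 gives the matching lower bounds at $\gamma=1/2$ and $\gamma=(n')^{-1/r}/2$, respectively. $\square$
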